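# Election Manipulation with Messages on Multiple Candidates: Decay Centrality and the Approximability of Monotone Ranking Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study election control through social influence when the manipulator sends positive and negative messages on multiple candidates. We ask which feature of the voters' ranking revision function determines how well the increase in the margin of victory can be approximated. Fix at least three candidates and a monotone revision function under which every voter can be won, and assume that the budget suffices to win any one voter. We associate with the function a directed graph on the $\ell$ rivals of the manipulator's candidate, and we let $\kappa=\max_a\sum_b 2^{-d(a,b)}$ be its largest decay centrality. We give a randomized poly-time $\frac{1}{4\kappa+2}$-approximation, and we prove that no constant ratio above $\frac{3}{2\kappa-2}$ is achievable in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The optimal ratio is thus $\Theta(1/\kappa)$, with absolute constants. Every directed graph arises from some revision function, so the optimal ratio can be constant, or of order $1/\log\ell$, $\ell^{-(1-\log_3 2)}$, or $1/\ell$. The previously known guarantee is of order $1/\ell$ in all these cases. We also extend the characterization to restricted preference domains and to larger budgets.

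## 1 Introduction

A campaign that damages a candidate on a social network does not control where the lost votes go. With more than two candidates, they may go to a third one, who can become a worse threat than the original target. How well a manipulator can handle this side effect should depend on how voters react to what they read.

The algorithmic study of election control through social influence begins with Wilder and Vorobeychik [2018], who give constant approximations for the margin of victory when all messages concern one candidate. Corò et al. [2019] extend these guarantees to scoring rules. Castiglioni et al. [2019] allow messages on multiple candidates and describe voters by a general *ranking revision function*. They show that the problem is inapproximable when a last-ranked candidate cannot be promoted to the top. Otherwise, they obtain the ratio $\frac{B-\tau+1}{2\tau B}(1-\frac1e)$, where $B$ is the budget and $\tau$ is the least number of messages that win every voter, and they leave its improvement open. A later version of their work [Castiglioni et al., 2021] fixes an additive score-based revision, with a guarantee that depends on the cost of convincing the most reluctant voter. Auletta et al. [2023] consider a single-peaked model and obtain a constant ratio provided that the campaign does not help other candidates too much.

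We ask *what it is about the revision function that sets the approximation ratio*. The parameter $\tau$ cannot tell revision functions apart: as we show, with $\ell\ge2$ rivals it always equals $\ell$ or $\ell+1$ when it is finite.

An example suggests the answer. The manipulator praises her candidate $c_0$ and attacks the leader $c_1$. Suppose that some voters of $c_1$ then fall back on $c_2$. She can win them by attacking $c_2$ too, but this unsettles the voters of $c_2$, who may fall back on $c_3$, and so on. She could follow the chain to its end at every seed. However, one vote won for $c_0$ always compensates for one vote pushed to a rival. It is thus enough that half of the seeds attacking $c_2$ also attack $c_3$, that half of those attack $c_4$, and so on. The cost per seed becomes a sum of powers of $1/2$. We prove that, up to a constant factor, no efficient manipulator can avoid this cost.

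**Our Contribution.** We consider any fixed monotone revision function under which every voter can be won, and budgets $B\ge\tau$. We define the *fallback graph* of the function, whose arcs are the steps of chains like the one above. Let $\kappa$ be the largest value of $\sum_b2^{-d(a,b)}$ in this graph. This sum is known in network analysis as decay centrality [Jackson and Wolinsky, 1996; Dangalchev, 2006]. We show that a ratio of $\frac1{4\kappa+2}$ is achievable by a randomized algorithm (Theorem 2), and that any constant ratio above $\frac3{2\kappa-2}$ is $\mathsf{NP}$-hard to achieve, even on directed acyclic networks (Theorem 1). The two bounds are within a factor $15$ for every function, and the factor tends to $6$ as $\kappa$ grows.

Every directed graph is a fallback graph, so the approximable side of the known dichotomy contains a whole spectrum of ratios. For functions that treat the rivals symmetrically, the spectrum collapses to a second sharp transition, between ratios $\Theta(1)$ and $\Theta(1/\ell)$. Finally, we extend the results to restricted domains, such as single-peaked preferences, and to manipulators who may exceed the budget.

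Our reduction combines three earlier ideas: penalizing a solution by making a rival gain too many votes [Castiglioni et al., 2019], the partition systems of Feige [1998], and critical branching as a source of variance in cascades [Sadeh et al., 2020]. Our algorithm uses balls with geometrically distributed radii, a device familiar from graph decompositions [Linial and Saks, 1993].

## 2 The Model

We use the model of Castiglioni et al. [2019]. The candidates are $C=\{c_0,\dots,c_\ell\}$, with $\ell\ge2$. The manipulator supports $c_0$, and $C'=C\setminus\{c_0\}$ is the set of *rivals*. The voters are the nodes of a directed graph $G=(V,E,p)$. Voter $v$ has a ranking $\pi_v$ and votes for its first candidate $\pi_v(1)$.

A *solution* $(S,I)$ consists of a set $S$ of seeds and, for each seed, a set of messages of the form $(c,+)$ or $(c,-)$, at most one per candidate. We say that these messages *praise* and *attack* $c$, respectively. A solution is feasible if it sends at most $B$ messages in total.

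A *live graph* $H$ contains each edge $e$ independently with probability $p(e)$. A voter receives the messages of all the seeds that reach her in $H$, and a seed reaches herself. Opposite messages on the same candidate cancel. What remains is a vector $R\in\{-,\cdot,+\}^C$, where $\cdot$ stands for no message. The voter then replaces her ranking $\pi$ with $\phi(\pi,R)$, whose first candidate we denote by $\mathrm{top}(\pi,R)$.

The margin of victory is the number of votes of $c_0$ minus the largest number of votes of a rival, and $\Delta_{\mathsf{MoV}}(S,I,H)$ is its increase due to the messages. The *election control problem* asks for a feasible solution maximizing the *value* $\mathbb E_H[\Delta_{\mathsf{MoV}}(S,I,H)]$. A $\rho$-approximation has value at least $\rho$ times the optimum $\mathrm{OPT}$. Throughout, $C$ and $\phi$ are fixed, and the input consists of $G$, the rankings, and $B$.

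**Ranking Revision Functions.** We order the entries of $R$ as $-<\cdot<+$. We call $\phi$ *monotone* if it has the following properties.

- **(P1)** With no message, the ranking does not change. A single message $(c,+)$ or $(c,-)$ exchanges $c$ with the candidate just above or just below her, respectively, if there is one.
- **(P2)** If $\mathrm{top}(\pi,R)=c$, then lowering the entry of a candidate other than $c$ leaves $c$ at the top.
- **(P3)** If $\mathrm{top}(\pi,R)=c$, then moving $c$ up in $\pi$ leaves $c$ at the top.

These are the properties required by Castiglioni et al. [2019], with one addition. They state (P2) for entries lowered to $-$, and we also require it for an entry lowered from $+$ to $\cdot$. In words, withdrawing praise from a candidate who does not get the vote does not change the vote. Their pessimistic, optimistic, and score-based functions for three candidates all satisfy this. We do not require $\phi$ to treat the rivals symmetrically.

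For $A\subseteq C'$, let $R_A$ praise $c_0$, attack the rivals in $A$, and contain no other message. The function $\phi$ is *least-candidate manipulable* if $\mathrm{top}(\pi,R_{C'})=c_0$ whenever $c_0$ is last in $\pi$. By (P3), this then holds for every $\pi$. We denote by $\tau$ the least size of a message set that puts $c_0$ at the top of every ranking.

**From now on, $\phi$ is monotone and least-candidate manipulable.**

## 3 General Results

We start with the objects on which our characterization is based.

**Definition 1.** A rival $b$ *blocks* a ranking $\pi$ if $\mathrm{top}(\pi,R_{C'\setminus\{b\}})=b$. The *fallback graph* of $\phi$ has vertex set $C'$, and it has an arc from $a$ to $b\ne a$ if $b$ blocks some ranking whose first candidate is $a$. Let $d(a,b)$ be the directed distance in this graph. With the convention $2^{-\infty}=0$, set
$$\kappa(a)=\sum_{b\in C'}2^{-d(a,b)},\qquad \kappa=\max_{a\in C'}\kappa(a).$$

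Note that $1\le\kappa\le(\ell+1)/2$.

**Lemma 1.** *Let $\pi$ be a ranking and let $A\subseteq C'$.*

1. *If $A$ contains every rival that blocks $\pi$, then $\mathrm{top}(\pi,R_A)=c_0$.*
2. *If $c_0$ is first or second in $\pi$, then $\mathrm{top}(\pi,R_A)=c_0$, and no rival blocks $\pi$. Otherwise, $\mathrm{top}(\pi,R_A)=\pi(1)$ whenever $\pi(1)\notin A$, and in particular $\pi(1)$ blocks $\pi$.*
3. *If $b$ blocks $\pi$ and a vector $R$ does not attack $b$, then $\mathrm{top}(\pi,R)$ is neither $c_0$ nor a candidate attacked by $R$.*

*Proof.* (1) Suppose that $\mathrm{top}(\pi,R_A)$ is a rival $b$. By (P2), $b$ stays at the top when all the other rivals are attacked. If $b\in A$, this contradicts $\mathrm{top}(\pi,R_{C'})=c_0$. Hence $b\notin A$ and $b$ blocks $\pi$, against the assumption.

(2) The vector $R_\emptyset$ is a single message, so (P1) gives the claims for $A=\emptyset$. By (P2), attacks on rivals who are not at the top do not change the top.

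(3) Let $R'$ agree with $R$ on $c_0$, have no message on $b$, and attack all the other rivals. It differs from $R_{C'\setminus\{b\}}$ at most by a lower entry for $c_0$, so $\mathrm{top}(\pi,R')=b$. Suppose that $c=\mathrm{top}(\pi,R)$ is $c_0$ or is attacked by $R$. Then $c\ne b$, and $R'$ is obtained from $R$ by lowering entries of candidates other than $c$. Thus $\mathrm{top}(\pi,R')=c$, a contradiction. ∎

Every rival blocks the rankings in which she is first and $c_0$ is last. By part 3, a message set that wins every voter must therefore attack all rivals. Hence
$$\tau\in\{\ell,\ell+1\}.$$

### 3.1 Inapproximability Results

**Theorem 1.** *Let $\phi$ be monotone and least-candidate manipulable, with $\kappa>1$. For every constant $\rho>\frac{3}{2\kappa-2}$, no poly-time algorithm returns a $\rho$-approximation to the election control problem, unless $\mathsf P=\mathsf{NP}$. The same holds for randomized algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Both claims hold even for acyclic networks and $B\ge\tau$.*

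We would like to penalize the manipulator with large groups of voters who move to the same rival. However, a large group that follows one node can be won cheaply by seeding that node. We therefore use a gadget that is rarely reached, is reached in large numbers when it is, and contains no influential node.

For an integer $T\ge2$, a *lottery* consists of an *entry* node, forming layer $0$, and layers $1,\dots,T$ of $w=T^3$ nodes each. Every node has an edge of probability $1/w$ to every node of the next layer. The nodes of layer $T$ are the *terminals*.

**Lemma 2.** *Every node of a lottery reaches at most one terminal in expectation. The number $Z$ of terminals reached by the entry satisfies $\mathbb E[Z]\ge1-1/T$ and $\Pr[Z>0]\le4/T$.*

*Proof.* If $z$ nodes of a layer are reached, then the number reached in the next layer is binomial with $w$ trials and mean $w(1-(1-1/w)^z)$. This mean lies in $[z-z^2/(2w),\,z]$, which proves the first claim.

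Let $Z_j$ be the number of nodes of layer $j$ reached by the entry. We have $\mathbb E[Z_{j+1}^2\mid Z_j]\le Z_j^2+Z_j$, so $\mathbb E[Z_j^2]\le j+1$. Hence $\mathbb E[Z]\ge1-T^2/(2w)\ge1-1/T$.

Let $u_j$ be the probability that a given node of layer $T-j$ reaches a terminal. Condition on its live outgoing edges. The events that their endpoints reach no terminal are decreasing, and thus positively correlated [Harris, 1960]. Averaging over the number of these edges gives
$$u_{j+1}\le1-\Big(1-\frac{u_j}{w}\Big)^w\le u_j-\binom w2\frac{u_j^2}{w^2}+\binom w3\frac{u_j^3}{w^3}\le u_j-\frac{u_j^2}4.$$
Therefore $1/u_{j+1}\ge1/u_j+1/4$, and $u_T\le4/T$. ∎

*Proof of Theorem 1.* We reduce from *label cover*. An instance consists of a biregular bipartite graph with sides $X$ and $Y$, alphabets $\Sigma_X$ and $\Sigma_Y$, and a map $\psi_e:\Sigma_X\to\Sigma_Y$ for each edge $e$. A labeling $\lambda$ satisfies $e=(x,y)$ if $\psi_e(\lambda(x))=\lambda(y)$. For every $\delta>0$ there are fixed alphabets for which it is $\mathsf{NP}$-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $\delta$ fraction of them [Arora et al., 1998; Raz, 1998; see also Feige, 1998].

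Let $\theta=2\kappa-2$, and note that $\theta\ge1$. Fix an integer $k\ge2$ such that
$$\rho\Big(1-\frac1k\Big)>\frac3\theta+\frac3k,\tag{1}$$
and set $t=k^2$ and $\delta=1/(k^3t^2)$. The budget is $B=|X|$. By taking disjoint copies of the instance, we may assume that $B\ge\tau$.

**Weights.** Choose a rival $a$ with $\kappa(a)=\kappa$, and a breadth-first tree of the fallback graph rooted at $a$. Let $Q$ be the set of its non-root vertices, and let $Q_1$ be the set of children of $a$. For $b\in Q$, let $\hat b$ be the parent of $b$, and fix a ranking $\pi_b$ that has $\hat b$ first and is blocked by $b$. Define weights from the leaves upward by
$$\sigma_b=1+\frac12\sum_{b'\text{ child of }b}\sigma_{b'}.\tag{2}$$
Then $\sigma_a=\kappa$, and so $\sum_{b\in Q_1}\sigma_b=\theta$. Let $N=2^\ell k(2B+1)$, so that $N\sigma_b/2$ is an integer for each $b\in Q$.

**The network.** There is a *label node* $(x,\alpha)$ for each $x\in X$ and $\alpha\in\Sigma_X$.

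A *tuple* consists of a vertex $y\in Y$ and a sequence $e_1,\dots,e_k$ of edges incident to $y$, with repetitions allowed. We write $e_j=(x_j,y)$. By biregularity, each $x_j$ is uniform in $X$ when the tuple is uniform. For every tuple and every coloring $\chi:\Sigma_Y\to\{1,\dots,k\}$, we create two *sites*.

- The *good* site is fed by the label nodes $(x_j,\alpha)$, $j=1,\dots,k$, with $\chi(\psi_{e_j}(\alpha))=j$. For each $b\in Q_1$, it contains $N\sigma_b$ *plain* voters with ranking $\pi_b$. For each $b\in Q\setminus Q_1$, it contains $N\sigma_b/2$ lotteries whose terminals have ranking $\pi_b$.
- The *bad* site is fed by the label nodes $(x_j,\alpha)$, $j=1,\dots,k$, with $\chi(\psi_{e_j}(\alpha))=1$. For each $b\in Q$, it contains $N\sigma_b$ lotteries whose terminals have ranking $\pi_b$.

A label node that feeds a site has an edge of probability $1$ to each plain voter and each lottery entry of the site. Label nodes and non-terminal nodes of lotteries rank $c_0$ first.

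Let $n$ be the number of good sites, which is also the number of bad sites. Let $P=nN\theta$ be the number of plain voters, and let $m$ be the number of lotteries. All lotteries use $T=16m(P+m)$. Finally, we add isolated voters so that the rivals other than $a$ all have the same number of votes, and $a$ has $2P$ more. The network is acyclic and has polynomial size.

**(Completeness)** Suppose that $\lambda$ satisfies all edges. Let every node $(x,\lambda(x))$ send the message $(a,-)$. This message arrives at every good site, through the index $j=\chi(\lambda(y))$. It arrives at a bad site exactly when $\chi(\lambda(y))=1$, that is, at a $1/k$ fraction of them.

By (P1), the only voters who change their vote are the reached voters who rank $a$ first. They move to their second choice, who is a rival by Lemma 1(2). They comprise all $P$ plain voters and a random number $Z^*$ of terminals, with $\mathbb E[Z^*]\le(n/k)N\theta=P/k$. Thus $a$ loses at least $P$ votes, and every other rival gains at most $P+Z^*$. It follows that $\Delta_{\mathsf{MoV}}\ge P-Z^*$, and
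$$\mathrm{OPT}\ge(1-1/k)P.\tag{3}$$

**(Soundness)** Consider any feasible solution, and let $L(x)$ be the set of labels $\alpha$ such that $(x,\alpha)$ is a seed. A tuple *clashes* if the sets $\psi_{e_j}(L(x_j))$, $j=1,\dots,k$, are not pairwise disjoint. Let $\eta$ be the fraction of tuples that clash. In four steps, we show that
$$\mathbb E_H[\Delta_{\mathsf{MoV}}]\le\Big(\eta+\frac3\theta+\frac1k\Big)P.\tag{4}$$

*Step 1: only label nodes matter.* Let $\widehat\Delta$ be the increase in the margin computed as if the initial supporters of $c_0$ never changed their vote. Clearly $\Delta_{\mathsf{MoV}}\le\widehat\Delta$. By Lemma 2, a node that is not a label node reaches, in expectation, at most one voter who initially supports a rival. Changing one vote changes the margin by at most $2$. Hence, discarding all the seeds that are not label nodes changes $\mathbb E[\widehat\Delta]$ by at most $2B$.

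We discard these seeds. Each site now has a deterministic vector $R$, which is received by its plain voters and by the terminals reachable from its entries.

*Step 2: the value is nearly additive.* Let $g_b(R)$ be the indicator of $\mathrm{top}(\pi_b,R)=c_0$, and let $l_b(R)$ be the indicator of $\mathrm{top}(\pi_b,R)\ne\hat b$. In a site with vector $R$, give a plain voter with ranking $\pi_b$ the *payoff* $l_b+g_b$. Give a lottery with ranking $\pi_b$ the payoff $2g_b-l_b$. The latter is $1$ if its reached terminals move to $c_0$, it is $-1$ if they move to another rival, and it is $0$ if they do not move. We claim that
$$\mathbb E[\widehat\Delta]\le1+\text{(sum of all payoffs)}.\tag{5}$$

Let $U\ge0$ be the total payoff of the plain voters. Let $s_i$ be the payoff of lottery $i$, and let $Z^{(i)}$ be the number of terminals reachable from its entry. We say that lottery $i$ *fires* if $Z^{(i)}>0$. For every rival $c$, the quantity $\widehat\Delta$ is at most the gain of $c_0$, minus the net gain of $c$, plus the initial lead of $a$ over $c$. We distinguish three cases.

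- If no lottery fires, the choice $c=a$ gives $\widehat\Delta\le U$.
- Suppose that only lottery $i$ fires. If $s_i=-1$, let $c$ be the rival to whom its terminals move. Otherwise, let $c$ be any rival other than their first choice. The plain voters contribute at most $2P$, and the initial lead is at most $2P$. Thus $\widehat\Delta\le4P+s_iZ^{(i)}$.
- If two or more lotteries fire, then $\widehat\Delta\le2P+2\sum_iZ^{(i)}$.

In all cases,
$$\widehat\Delta\le U+\sum_is_iZ^{(i)}+4P\cdot\mathbf 1[\text{some lottery fires}]+3\sum_iZ^{(i)}\,\mathbf 1[\text{some lottery }j\ne i\text{ fires}].$$
The $Z^{(i)}$ are independent, so Lemma 2 gives
$$\mathbb E[\widehat\Delta]\le U+\sum_is_i+\frac{m+16Pm+12m^2}{T}.$$
The last term is at most $1$, which proves (5).

*Step 3: the payoff of a site.* Fix $R$. Let $\xi_b$ be $1$ if $R$ attacks $b$, and $0$ otherwise. We have
$$g_b\le\xi_b\qquad\text{and}\qquad 2g_b-l_b\le2\xi_b-\xi_{\hat b}.$$
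Indeed, if $\xi_b=1$, both left-hand sides are at most $1$. If $\xi_b=0$, then Lemma 1(3) gives $g_b=0$, and it gives $l_b=1$ whenever $\hat b$ is attacked.

Let $\Phi(R)=\sum_{b\in Q_1}\sigma_bl_b(R)$, which lies in $[0,\theta]$. The payoff of a good site, divided by $N$, is at most
$$\Phi(R)+\sum_{b\in Q_1}\sigma_b\xi_b+\frac12\sum_{b\in Q\setminus Q_1}\sigma_b(2\xi_b-\xi_{\hat b})=\Phi(R)+\sum_{b\in Q}\xi_b.$$
The equality holds because, by (2), the coefficient of each $\xi_b$ is exactly $1$. Likewise, the payoff of a bad site, divided by $N$, is at most
$$-\Phi(R)+2\sum_{b\in Q_1}\sigma_b\xi_b+\sum_{b\in Q\setminus Q_1}\sigma_b(2\xi_b-\xi_{\hat b})=-\Phi(R)+2\sum_{b\in Q}\xi_b.$$

*Step 4: summing over the sites.* Take a uniform good site, or a uniform bad site. For each $j$, the vertex $x_j$ is uniform, and a given node $(x_j,\alpha)$ feeds the site through index $j$ with probability $1/k$. So the expected number of messages arriving at the site is at most $B/|X|=1$. The terms $\sum_b\xi_b$ therefore contribute at most $3nN=3P/\theta$ in total.

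For the terms $\Phi$, consider a tuple that does not clash. Given a coloring $\chi$, obtain $\chi'$ by exchanging the colors $1$ and $j$ on the set $\psi_{e_j}(L(x_j))$, for each $j$. These sets are disjoint, so the map $\chi\mapsto\chi'$ is a well-defined bijection. The good site of $\chi$ and the bad site of $\chi'$ are fed by exactly the same seeds, and so their terms $\Phi$ cancel. The tuples that clash contribute at most $\eta nN\theta=\eta P$.

Together with Step 1 and (5), this bounds the value by $(\eta+3/\theta)P+2B+1$. Since $2B+1\le N/k\le P/k$, we obtain (4).

**Deciding label cover.** Suppose that every labeling satisfies at most a $\delta$ fraction of the edges. We show that $\eta\le2/k$ for every feasible solution. The average of $|L(x)|$ is at most $1$, so at most a $k/t$ fraction of the tuples have $|L(x_j)|>t$ for some $j$.

For $i\ne j$, let $q$ be the probability, over a uniform tuple, that $L(x_i)$ and $L(x_j)$ both have size at most $t$ and that $\psi_{e_i}(L(x_i))$ meets $\psi_{e_j}(L(x_j))$. Label each $x$ with a uniform element of $L(x)$. Independently, label each $y$ by choosing a uniform incident edge $e=(x,y)$ and applying $\psi_e$ to a fresh uniform element of $L(x)$. For empty lists, use arbitrary labels. The expected fraction of satisfied edges is at least $q/t^2$, so $q\le t^2\delta$. Hence $\eta\le k/t+k^2t^2\delta=2/k$.

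If instead some labeling satisfies all edges, then (1), (3), and (4) imply that every $\rho$-approximation has $\eta>2/k$. Since $\eta$ can be computed from the solution in polynomial time, a $\rho$-approximation algorithm distinguishes the two cases. ∎

### 3.2 Approximation Results

We now match Theorem 1 up to a constant factor.

**Theorem 2.** *Let $\phi$ be monotone and least-candidate manipulable. For every constant $\rho<\frac12(1-e^{-1/(2\kappa)})$, and in particular for $\rho=\frac1{4\kappa+2}$, there is a randomized poly-time algorithm that, on instances with $B\ge\tau$, returns a feasible solution that is a $\rho$-approximation with probability at least $1-2^{-|V|}$.*

*Proof.* We first assume that expectations over $H$ can be evaluated exactly and that $h=\lfloor(B-\ell^2)/(2\kappa)\rfloor$ is positive. We remove both assumptions at the end.

**Choosing seeds and targets.** A pair $(s,a)\in V\times C'$ *covers* a voter $v$ in $H$ if $s$ reaches $v$ and either $\pi_v(1)=a$ or $\pi_v(2)=c_0$. Initial supporters of $c_0$ are never covered. Let $f(\mathcal P)$ be the expected number of voters covered by a set $\mathcal P$ of pairs, and let $f^*$ be the maximum of $f$ over sets of at most $B$ pairs. We claim that
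$$\mathrm{OPT}\le2f^*.\tag{6}$$

Take an optimal solution, and let $c^*$ be a rival with the most initial votes. The increase in the margin is at most the number of voters who move to $c_0$ plus the number who leave $c^*$. The voters who leave $c^*$ are covered by the pairs $(s,c^*)$ with $s\in S$.

For the voters who move to $c_0$, take the pair $(s,a)$ for each message that a seed $s$ sends on a rival $a$, and the pair $(s,c^*)$ for each message that $s$ sends on $c_0$. A voter who moves to $c_0$ and ranks $c_0$ second is reached by some seed, so she is covered. Any other such voter has a ranking blocked by her first choice, by Lemma 1(2). By Lemma 1(3), she received an attack on that choice, so she is covered too. Each of the two sets has at most $B$ pairs, which proves (6).

The function $f$ is an average of coverage functions, so it is monotone and submodular. By Nemhauser et al. [1978], $h$ greedy steps give a set $\mathcal P$ with
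$$f(\mathcal P)\ge(1-e^{-h/B})f^*.\tag{7}$$
If the greedy algorithm runs out of pairs earlier, then (7) still holds, and we continue with $h=|\mathcal P|$. List the pairs as $(s_1,a_1),\dots,(s_h,a_h)$, so that pairs with the same rival are consecutive.

**Choosing messages.** Let $\Gamma(a,r)$ be the set of rivals at finite distance at most $r$ from $a$. Let $M$ be the least power of two with $M\ge h$. For each *shift* $z\in\{1,\dots,M\}$, define
$$r_i(z)=1+\nu(i-z),$$
where $\nu(j)$ is the exponent of $2$ in $j$ and $\nu(0)=\infty$. In the solution for shift $z$, seed $s_i$ sends $R_{\Gamma(a_i,r_i(z))}$. A seed that occurs in several pairs sends the union of these sets. The algorithm returns the best of the $M$ solutions.

**Feasibility.** Let $h_a$ be the number of pairs with rival $a$. Their indices are consecutive. So, for $j\ge1$, at most $h_a2^{1-j}+1$ of them have $r_i(z)\ge j$. Each pair also pays for praising $c_0$ and attacking $a$. For every shift, the cost is therefore at most
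$$\sum_{a\in C'}\Big(2h_a+\sum_{b\in C'\setminus\{a\}}\big(h_a2^{1-d(a,b)}+1\big)\Big)\le2\kappa h+\ell^2\le B.$$

**Value.** For $j\ge0$, let $\Lambda_i(j)=\{z:r_i(z)\ge j\}$. Both $\Lambda_i(0)$ and $\Lambda_i(1)$ contain all shifts. For $j\ge1$, the set $\Lambda_i(j)$ consists of the shifts congruent to $i$ modulo $2^{j-1}$. Hence any two of these sets are nested or disjoint. Moreover, $\Lambda_i(j+1)$ is a subset of $\Lambda_i(j)$ of at least half its size. Thus, for every index set $J$ and all integers $d_i\ge0$,
$$\Big|\bigcup_{i\in J}\Lambda_i(d_i+1)\Big|\ge\frac12\Big|\bigcup_{i\in J}\Lambda_i(d_i)\Big|.\tag{8}$$
To see this, write the union on the right as a disjoint union of maximal sets, and keep half of each.

Fix $H$. Let $\gamma_v(z)$ be $1$ if voter $v$ moves to $c_0$, $-1$ if she moves from one rival to another, and $0$ otherwise. Every reached voter receives a vector of the form $R_A$. By Lemma 1(2), $c_0$ loses no votes. No rival gains more votes than the number of voters who move between rivals. Hence
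$$\Delta_{\mathsf{MoV}}\ge\sum_v\gamma_v(z).$$
We show that the average of $\gamma_v(z)$ over the shifts is always nonnegative, and that it equals $1$ if $\mathcal P$ covers $v$. By Lemma 1(2), this is immediate when $v$ ranks $c_0$ first or second.

Otherwise, let $b=\pi_v(1)$ and $d_i=d(a_i,b)$. Let $J$ be the set of indices $i$ such that $s_i$ reaches $v$ and $d_i$ is finite. Let $\Lambda=\bigcup_{i\in J}\Lambda_i(d_i)$ and $\Lambda'=\bigcup_{i\in J}\Lambda_i(d_i+1)$, so that $\Lambda'\subseteq\Lambda$.

- If $z\notin\Lambda$, then $v$ receives no attack on $b$. By Lemma 1(2), $\gamma_v(z)=0$.
- If $z\in\Lambda'$, then $v$ receives attacks on all of $\Gamma(b,1)$, which contains every rival that blocks $\pi_v$. By Lemma 1(1), $\gamma_v(z)=1$.

Therefore $\sum_z\gamma_v(z)\ge2|\Lambda'|-|\Lambda|$, which is nonnegative by (8). If $v$ is covered, then $d_i=0$ for some $i\in J$, and $\Lambda'$ contains all shifts.

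Taking the expectation over $H$, the average value of the $M$ solutions is at least $f(\mathcal P)$. By (6) and (7), the best of them has value at least $\frac12(1-e^{-h/B})\,\mathrm{OPT}$.

**Removing the assumptions.** As $B$ grows, $h/B$ tends to $1/(2\kappa)$. Thus there are constants $B_0$ and $\varepsilon>0$ such that the ratio above is at least $\rho+2\varepsilon$ for all $B\ge B_0$. For $B<B_0$ there are polynomially many feasible solutions, and we try them all.

The analysis holds for every distribution of live graphs, so we can run the algorithm on the empirical distribution of $O(\ell|V|^3/\varepsilon^2)$ samples. There are at most $3^{(\ell+1)|V|}$ solutions, and $|\Delta_{\mathsf{MoV}}|\le2|V|$. By Hoeffding's inequality, with probability at least $1-2^{-|V|}$ all empirical values are within $\varepsilon$ of the true ones. The returned solution then has value at least $(\rho+2\varepsilon)\mathrm{OPT}-2\varepsilon$.

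If all voters support $c_0$, the empty solution is optimal. Otherwise $\mathrm{OPT}\ge1$, since we can seed a supporter of a rival with $\tau$ messages that win every voter. Hence the value is at least $\rho\,\mathrm{OPT}$.

The choice $\rho=\frac1{4\kappa+2}$ is allowed because $1-e^{-x}>x/(1+x)$ for $x>0$. ∎

Let $\rho^*(\phi)$ be the supremum of the ratios achievable in randomized polynomial time on instances with $B\ge\tau$. The two theorems give our characterization.

**Corollary 1.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every monotone least-candidate manipulable function $\phi$ satisfies*
$$\frac1{6\kappa}\le\rho^*(\phi)\le\frac5{2\kappa}.$$

*Proof.* We have $4\kappa+2\le6\kappa$. The upper bound is trivial for $\kappa\le5/2$, and otherwise $\frac3{2\kappa-2}\le\frac5{2\kappa}$. ∎

### 3.3 Special Cases

In this section, upper bounds on $\rho^*$ assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. We first show that monotonicity places no restriction on the fallback graph.

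To define a function from *scores*, we use (P1) when there is at most one message, and we sort the candidates by decreasing score otherwise. In the examples below, different candidates have different scores, and the highest score agrees with (P1) on the top candidate. Moreover, the score of a candidate depends on $R$ only through her own entry, and it is nondecreasing in that entry. Hence (P1) and (P2) hold.

**Proposition 1.** *Every directed graph $D$ on $C'$ without loops is the fallback graph of a monotone least-candidate manipulable function.*

*Proof.* The candidate in position $i$ of $\pi$ has score $-i$ if there is no message on her, and $-i-\ell-1$ if she is attacked. If she is praised, her score is

- $3-i$, if $i\le2$;
- $-i$, if $i\ge3$ and she is a rival;
- $-5/2$, if $i\ge3$, she is $c_0$, and $(\pi(1),\pi(2))$ is an arc of $D$;
- $-3/2$, if $i\ge3$, she is $c_0$, and $(\pi(1),\pi(2))$ is not an arc of $D$.

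For (P3), it suffices to exchange the winner $c$ with her predecessor in $\pi$. The score of $c$ does not decrease. The only other score that can increase is that of a praised $c_0$ who stays in a position $i\ge3$ while the first two positions change. In that case $c$ had a score above $-5/2$, so she was second and not attacked. Her new score is at least $-1$, and she still wins.

A praised $c_0$ beats every attacked rival, so the function is least-candidate manipulable. If $c_0$ is in a position $i\ge3$, then $\pi$ is blocked by $\pi(1)$, it is blocked by $\pi(2)$ exactly when $(\pi(1),\pi(2))$ is an arc of $D$, and no other rival blocks it. Hence the fallback graph is $D$. ∎

Corollary 1 now gives the following ratios. Trees are directed away from the root. All these functions have $\tau\in\{\ell,\ell+1\}$.

| Fallback graph | $\kappa$ | $\rho^*$ |
|---|---|---|
| Directed path | less than $2$ | $\Theta(1)$ |
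| Complete binary tree | $\log_2(\ell+1)$ | $\Theta(1/\log\ell)$ |
| Complete $q$-ary tree, $q\ge3$ | $\Theta(\ell^{1-\log_q2})$ | $\Theta(\ell^{-(1-\log_q2)})$ |
| Complete graph | $(\ell+1)/2$ | $\Theta(1/\ell)$ |

The intermediate ratios require voters to distinguish among the rivals.

**Proposition 2.** *Let $\phi$ be monotone, least-candidate manipulable, and invariant under renaming the rivals. If praising $c_0$ and attacking a voter's first choice wins every supporter of a rival, then $\rho^*(\phi)\ge1/6$. Otherwise,*
$$\frac1{2\ell+4}\le\rho^*(\phi)\le\frac3{\ell-1}.$$

*Proof.* By symmetry, the fallback graph is either empty or complete. By Lemma 1(1) and (3), it is empty exactly when the stated condition holds. Apply Theorems 1 and 2 with $\kappa=1$ or $\kappa=(\ell+1)/2$. ∎

Both cases occur for every $\ell\ge3$. For an integer $t\ge1$, let $\phi_t$ give the candidate in position $i$ the score $-i$ if there is no message on her, $-i-\ell-1$ if she is attacked, and
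$$-\min\{i-2,t\}-\frac i{\ell+2}$$
if she is praised. Scores decrease with the position, so (P3) holds. Praised candidates beat attacked ones, so $\phi_t$ is least-candidate manipulable. When $c_0$ is in a position $i\ge3$, the ranking is blocked exactly by its first $\min\{i-2,t\}$ candidates. Thus $\phi_1$ admits a constant ratio, whereas $\rho^*(\phi_2)=\Theta(1/\ell)$.

The optimistic and score-based functions for three candidates of Castiglioni et al. [2019] also fall in the first case.

Finally, we consider functions that carry out the received messages one by one.

**Proposition 3.** *Let $\phi$ be monotone and least-candidate manipulable. Suppose that $\phi(\pi,R)$ is always obtained from $\pi$ by at most one exchange of adjacent candidates per message. Then $\kappa\ge\ell/2$, and so $\rho^*(\phi)=\Theta(1/\ell)$.*

*Proof.* Take a ranking with $c_0$ last, and let $A$ be the set of rivals that block it. By Lemma 1(1), the $|A|+1$ messages of $R_A$ move $c_0$ to the top, which takes at least $\ell$ exchanges. Hence the first candidate of the ranking has at least $\ell-2$ out-neighbors in the fallback graph. ∎

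## 4 Extensions

We discuss two variants of the problem to which both bounds carry over.

### 4.1 Restricted Preferences

Suppose that all rankings come from a fixed set $\Pi$, in which every candidate is first at least once. Define the fallback graph using only the rankings in $\Pi$. Theorems 1 and 2 hold with the resulting value of $\kappa$. Indeed, the algorithm only needs arcs for rankings that occur in the instance. The reduction only uses the rankings $\pi_b$, which can be chosen in $\Pi$, and an arbitrary ranking for each first choice.

For example, let $\Pi$ consist of the rankings that are single-peaked on a fixed axis, and consider $\phi_t$ with $t\ge2$. The first $t$ candidates of such a ranking form an interval of the axis. So every arc joins candidates at most $t-1$ places apart, and
$$\kappa\le1+2\sum_{j\ge1}2^{-\lceil j/(t-1)\rceil}=2t-1.$$
We obtain the ratio $1/(8t-2)$ for any number of candidates. For the same function with unrestricted preferences, the optimal ratio is $\Theta(1/\ell)$.

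### 4.2 Larger Budgets

Suppose that the manipulator may send $\beta B$ messages, for a fixed integer $\beta\ge1$, and is compared with the optimum for budget $B$. Running the algorithm of Theorem 2 with $h=\lfloor(\beta B-\ell^2)/(2\kappa)\rfloor$ achieves every ratio below $\frac12(1-e^{-\beta/(2\kappa)})$.

In the proof of Theorem 1, the cost of the solution enters in three places.

- The loss in Step 1 becomes $2\beta B$, so we take $N=2^\ell k(2\beta B+1)$.
- The average number of messages per site in Step 4 becomes at most $\beta$.
- The average size of $L(x)$ becomes at most $\beta$, so we take $t=\beta k^2$.

After replacing $3/\theta$ with $3\beta/\theta$, the proof shows that every constant ratio above $\frac{3\beta}{2\kappa-2}$ is hard to achieve. Thus, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the budget multiple that an efficient manipulator needs in order to secure, say, a quarter of the optimum is $\Theta(\kappa)$.

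## 5 Conclusions and Future Work

For every monotone least-candidate manipulable revision function, we determined the optimal approximation ratio of election control up to an absolute constant, assuming $B\ge\tau$ and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The ratio is the reciprocal of the largest decay centrality in the fallback graph. It is governed by how fast chains of second thoughts branch among the rivals, and the number of messages that win every voter says little about it.

Some questions remain open. We do not know the exact constant, nor whether it depends on $\phi$ only through the fallback graph. Our reduction relies on directed edges with probabilities below one, so the ratio may be better on undirected networks or when every edge is live. It would also be interesting to find the analogue of $\kappa$ for voting rules other than plurality.
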